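\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\multiset}[1]{\left\{\!\left\{#1\right\}\!\right\}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wl}[1]{\equiv_{#1\text{-WL}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\far}{\operatorname{far}}
\newcommand{\near}{\operatorname{near}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\title{On the Exact Expressive Power of\\ Weisfeiler--Leman Refinement on Line Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By Whitney's theorem, a connected graph other than \(K_3\) and \(K_{1,3}\) is determined by its line graph. Yang proved a Weisfeiler--Leman (WL) counterpart: for such graphs, \(L(G)\wl{3}L(H)\) implies \(G\wl{3}H\). We strengthen this backward-transfer theorem to an equivalence with a linear bound on rounds. The line graphs are \(3\)-WL equivalent exactly when the vertex--edge incidence graphs are, and \(O(t)\) rounds on the line graphs simulate \(t\) rounds on the incidence graphs or on the roots, whatever their size. It follows that \(3\)-WL on the line graph counts all induced root subgraphs with at most six vertices, and six is optimal. We then extend backward transfer, with no loss of level, to the entire Lasserre hierarchy with non-negativity constraints and to homomorphism counts from graphs of branchwidth at most \(2\ell\), for every \(\ell\). Yang's theorem is the first level of both hierarchies. For non-regular roots, backward transfer also holds for \(k\)-WL in every dimension \(k\geq3\). In all three cases, the line-graph test is strictly stronger than the root test of the same level and does not subsume the next level.
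\end{abstract}

\section{Introduction}

A graph neural network (GNN) can give two graphs different predictions only if it represents them differently. The Weisfeiler--Leman (WL) hierarchy is the usual measure of this ability. Message passing is limited by \(1\)-WL \cite{xu,morris}, while Provably Powerful Graph Networks (PPGN) reach \(3\)-WL by multiplying matrices of pair features \cite{maron}.

Instead of raising the dimension, one can keep the test and replace the input \(G\) by its line graph \(L(G)\) \cite{yanghuang}. For connected graphs other than \(K_3\) and \(K_{1,3}\), this preserves the isomorphism type \cite{whitney}. A test of fixed dimension could still lose information, because a vertex of \(L(G)\) does not tell the two ends of its edge apart. Yang \cite{yang}, who calls \(k\)-WL on the line graph ILG-\(k\)-WL, showed that such a loss occurs for \(k=1,2\). The main theorem of that paper excludes it for \(k=3\):
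\begin{equation}\label{eq:yang}
 L(G)\wl{3}L(H)\ \Longrightarrow\ G\wl{3}H .
\end{equation}
The converse fails, since ILG-\(3\)-WL counts four-cliques.

Later work has taken two other directions. Kunisky and Sawczuk \cite{ks} determined the cost of forward transfer: in our convention, for \(k\geq3\), the least root dimension that subsumes ILG-\(k\)-WL is \(2k\). Yang \cite{yangdepth} showed that \(3\)-WL separates any two non-isomorphic graphs after a suitable number of line-graph transformations. These results do not identify the root information held by ILG-\(3\)-WL, bound the number of rounds needed to recover it, or extend \eqref{eq:yang} to stronger tests.

\paragraph{Contributions.}
We show that ILG-\(3\)-WL is exactly \(3\)-WL on the vertex--edge incidence graph, with a constant-factor overhead in rounds (Theorem~\ref{thm:exact}). This contains \eqref{eq:yang}, and the proof does not use it. As a consequence, ILG-\(3\)-WL counts every induced subgraph on at most six vertices (Corollary~\ref{cor:six}).

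Theorem~\ref{thm:higher} extends the equivalence to refinements of higher arity. It gives backward transfer at every level of the Lasserre hierarchy with non-negativity constraints and at every even branchwidth (Corollary~\ref{cor:levels}). It also gives backward transfer for \(k\)-WL with \(k\geq4\), a question raised in \cite{yang}, whenever a root is not regular (Corollary~\ref{cor:irregular}). The level in these conclusions cannot be raised (Proposition~\ref{prop:sharp}).

Three ideas come from Yang's proof: studying the two wings of an edge through common-neighbor counts, writing root matrices as products with incidence matrices, and reading a pair of vertices from the end edges of a geodesic. Our test for separating claws from triangles is related to the odd triangles of van Rooij and Wilf \cite{vrw}. The new tools are a Laplacian that separates the wings in a constant number of rounds, an identity that replaces induction on distance, and a way to change the coordinate that orients an edge.

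\section{Background and Conventions}

Graphs are finite, simple, and undirected. Following \cite{yang}, \(G\) is the \emph{root} of \(L(G)\), and a graph is \emph{Whitney-general} if it is connected and is neither \(K_3\) nor \(K_{1,3}\). For a root \(G=(V,E)\), let \(d(u)\) be the degree of \(u\), let \(A_G\) be the adjacency matrix, and let \(B\) be the \(V\times E\) incidence matrix. The plain letter \(A\) denotes the adjacency matrix of \(L(G)\), so \(B^\top B=A+2I\). We write \(J\) for an all-ones matrix, \(\delta_x\) for a unit vector, \(\circ\) for the entrywise product, and \([\cdot]\) for the indicator of a condition.

\begin{definition}[Incidence graph]
The incidence graph \(S(G)\) has vertex set \(V\sqcup E\) and joins \(u\) to \(e\) when \(u\in e\). The sets \(V\) and \(E\) carry different initial colors.
\end{definition}

\paragraph{WL convention.}
As in \cite{yang}, \(k\)-WL is the oblivious test. For \(k\geq3\), it distinguishes the same graphs as the folklore test \((k-1)\)-FWL, as counting logic with \(k\) variables, and as homomorphism counts from graphs of treewidth less than \(k\) \cite{cfi,dvorak,grohe}. Rounds of \(3\)-WL are counted in its \(2\)-FWL form. The color \(c_0(x,y)\) records equality, adjacency, and initial vertex colors, and
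\[
 c_{t+1}(x,y)=\Bigl(c_t(x,y),\multiset{(c_t(x,z),c_t(z,y)):z}\Bigr).
\]
We write \(X\equiv^{(t)}Y\) when the round-\(t\) color histograms agree. Thus \(X\wl{3}Y\) means that this holds for all \(t\). On two fixed graphs, the functions of \(c_{t+1}\) are generated, under linear combinations and entrywise products, by the functions of \(c_t\) and their pairwise matrix products.

\section{Higher-Order Refinement Rules}
\label{sec:rules}

The matrix product behind \(3\)-WL has several generalizations to higher arity. We use one language for all of them.

A \emph{rule of arity \(r\)} consists of \(r\)-tuples \(\mathbf x_0,\ldots,\mathbf x_p\) of variables. No tuple repeats a variable, and every variable of \(\mathbf x_0\) occurs in another tuple. The rule maps tensors \(T_1,\ldots,T_p\), indexed by \(r\)-tuples of vertices, to
\[
 T_0(\mathbf x_0)=\sum T_1(\mathbf x_1)\cdots T_p(\mathbf x_p),
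\]
where the sum is over all values of the variables outside \(\mathbf x_0\).

Let \(\Sigma\) be a set of rules of arity \(r\). Start from the all-ones tensor and the indicators of equality, adjacency, and vertex colors. The \emph{\(\Sigma\)-tensors} are obtained from these by linear combinations, entrywise products, permutations of coordinates, and rules in \(\Sigma\). We write \(X\equiv_\Sigma Y\) if every such expression has the same entry sum on \(X\) and \(Y\).

A tensor that depends on only two coordinates is regarded as a matrix. The \emph{move} of a tensor \(T\) by a matrix \(M\) is \(\sum_wM(x_1,w)T(w,x_2,\ldots,x_r)\), or its analogue in another coordinate. We say that \(\Sigma\) \emph{admits moves} if this is a \(\Sigma\)-tensor whenever \(M\) and \(T\) are.

\begin{definition}[Paired rule]
A rule is \emph{paired} if every variable \(x\) has a \emph{companion}: a variable \(y\neq x\) that occurs in each of the tuples \(\mathbf x_0,\ldots,\mathbf x_p\) containing \(x\).
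\end{definition}

\subsection{Folklore Rules}

For \(2\leq s\leq r\), consider the rule
\[
 \phi_{r,s}:\qquad T_0(\mathbf x)=\sum_w\prod_{i=1}^sT_i(\mathbf x[i\leftarrow w]),
\]
where \(\mathbf x[i\leftarrow w]\) has \(w\) in position \(i\). It admits moves: take \(T_1=T\), \(T_2=M\), and all other inputs equal to one. The tensors of \(\phi_{r,r}\) are the functions of the stable \(r\)-FWL color, so this rule defines \((r+1)\)-WL. If \(s\leq r-2\), then \(x_{r-1}\) and \(x_r\) occur in every tuple, and the rule is paired.

\subsection{Lasserre and Branchwidth Rules}

For \(r=2\ell\) and \(1\leq a\leq\ell\), consider
\[
 \beta_a:\qquad T_0(\mathbf x,\mathbf z,\mathbf u)=\sum_{\mathbf y}T_1(\mathbf x,\mathbf y,\mathbf u)\,T_2(\mathbf y,\mathbf z,\mathbf u),
\]
where \(\mathbf x,\mathbf y,\mathbf z\) have length \(a\) and \(\mathbf u\) has length \(2\ell-2a\). Any set containing \(\beta_\ell\) admits moves, by taking \(T_1=M\otimes I\otimes\cdots\otimes I\). For \(\ell\geq2\), every \(\beta_a\) is paired: either \(\mathbf u\) has at least two entries, or it is empty and \(a\geq2\).

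Write \(X\simeq_\ell Y\) if level \(\ell\) of the Lasserre relaxation of graph isomorphism, with non-negativity constraints, is feasible. Roberson and Seppelt \cite[Theorem~1.3 and Definition~4.1]{rs} characterize this relation by homomorphism counts. Their patterns are generated from \((\ell,\ell)\)-bilabeled graphs without unlabeled vertices by series composition, parallel composition, and permutation of labels, and they have treewidth less than \(3\ell\). In our notation, \(\simeq_\ell\) is therefore \(\equiv_{\{\beta_\ell\}}\), and it is implied by \(3\ell\)-WL equivalence.

\begin{lemma}[Branchwidth rules]
\label{lem:bw}
For \(\Sigma=\{\beta_1,\ldots,\beta_\ell\}\), two uncolored graphs satisfy \(X\equiv_\Sigma Y\) if and only if they have the same homomorphism counts from all graphs of branchwidth at most \(2\ell\).
\end{lemma}

\begin{proof}
Expression trees correspond to branch decompositions; see Appendix~\ref{app:bw}.
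\end{proof}

These patterns also have treewidth less than \(3\ell\) \cite{gm10}. For \(\ell=1\), the only rule is the matrix product, so both hierarchies begin with \(3\)-WL. For the Lasserre hierarchy this was first shown in \cite{mrv}.

\section{Expressivity Analysis}

\subsection{Exact Transfer at \(k=3\)}

\begin{theorem}[Exact transfer at \(3\)-WL]
\label{thm:exact}
There is an absolute constant \(c\) such that, for all Whitney-general graphs \(G,H\) and all \(t\geq0\),
\[
 L(G)\equiv^{(c(t+1))}L(H)\quad\Longrightarrow\quad S(G)\equiv^{(t)}S(H)\ \text{ and }\ G\equiv^{(t)}H.
\]
Conversely, \(S(G)\equiv^{(t+1)}S(H)\) implies \(L(G)\equiv^{(t)}L(H)\). In particular,
\[
 L(G)\wl{3}L(H)\iff S(G)\wl{3}S(H).
\]
\end{theorem}

\begin{proof}[Proof idea]
Fix a vertex or edge \(y\). Every root vertex outside \(y\) is the farther end of an edge that leads towards \(y\), and every vertex of \(y\) is named by an edge that meets \(y\) there. A matrix with rows indexed by vertices can thus be read off in two matrices with rows indexed by edges. These readouts respect entrywise operations, so the task is to handle matrix products. Appendix~\ref{app:exact} does this in three stages.
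\begin{enumerate}
\item \emph{Wings (\S\ref{app:wings}).} In a constant number of rounds, the line graph can sum separately over the edges at either end of a given edge.
\item \emph{Geodesics (\S\ref{app:geo}).} An alternating sum along geodesics expresses evaluation at the farther end through the matrix \(B\), which needs no orientation.
\item \emph{Products (\S\ref{app:algebra}--\ref{app:completion}).} Each product of matrices on \(S(G)\) then costs a constant number of rounds on \(L(G)\).\qedhere
\end{enumerate}
\end{proof}

\begin{remark}[Disconnected roots]
The components of \(3\)-WL equivalent graphs can be matched in \(3\)-WL equivalent pairs \cite[Appendix~A.7]{yang}, and disjoint unions preserve equivalence. The last statement of Theorem~\ref{thm:exact} therefore also holds when the roots have no isolated vertices and all their components are Whitney-general.
\end{remark}

\subsection{Substructure Counting at \(k=3\)}

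Root \(3\)-WL already fails to count \(K_4\), while ILG-\(3\)-WL counts it \cite[Corollary~3]{yang}. Matrices that mix vertices and edges give much more.

\begin{corollary}[Six-vertex counting]
\label{cor:six}
Let \(G,H\) be Whitney-general with \(L(G)\wl{3}L(H)\). Then every graph on at most six vertices has the same number of induced copies in \(G\) and \(H\). The statement fails for seven vertices.
\end{corollary}

\begin{proof}[Proof idea]
Three edges can cover six vertices. Since edges are unordered, summing over triples of edges counts a pattern together with its twists, in which the ends of an edge exchange part of their neighborhoods. Appendix~\ref{app:six} solves the resulting linear equations one pattern at a time. The seven-vertex witness is in Appendix~\ref{app:witness}.
\end{proof}

\subsection{Backward Transfer at Higher Orders}

\begin{theorem}[Exact transfer at higher arity]
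\label{thm:higher}
Let \(\Sigma\) be a set of rules of arity \(r\geq3\) that admits moves, and let \(G,H\) be Whitney-general. Suppose that every rule of \(\Sigma\) is paired, or that \(G\) is not regular. Then
\[
 L(G)\equiv_\Sigma L(H)\iff S(G)\equiv_\Sigma S(H),
\]
and these conditions imply \(G\equiv_\Sigma H\).
\end{theorem}

\begin{proof}[Proof idea]
In a paired rule, a vertex variable can be replaced by an edge variable that is oriented by its companion. Successive rules may require different companions, and the main step shows that moves suffice to pass from one to another. In a non-regular root, every vertex lies on an edge whose ends have different colors, so no companion is needed. See Appendix~\ref{app:higher}.
\end{proof}

\begin{corollary}[Backward transfer at every level]
\label{cor:levels}
For Whitney-general graphs \(G,H\) and every \(\ell\geq1\),
\[
 L(G)\simeq_\ell L(H)\ \Longrightarrow\ G\simeq_\ell H.
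\]
Likewise, if \(L(G)\) and \(L(H)\) have the same homomorphism counts from all graphs of branchwidth at most \(2\ell\), then so do \(G\) and \(H\).
\end{corollary}

\begin{proof}
Use the rules of Section~\ref{sec:rules}, with Theorem~\ref{thm:exact} for \(\ell=1\) and Theorem~\ref{thm:higher} for \(\ell\geq2\).
\end{proof}

\begin{corollary}[Non-regular roots]
\label{cor:irregular}
Let \(G,H\) be Whitney-general and not both regular. For every \(k\geq3\),
\[
 L(G)\wl{k}L(H)\iff S(G)\wl{k}S(H)\ \Longrightarrow\ G\wl{k}H.
\]
\end{corollary}

\begin{proof}
Use Theorem~\ref{thm:exact} for \(k=3\), and Theorem~\ref{thm:higher} with the rule \(\phi_{k-1,k-1}\) for \(k\geq4\).
\end{proof}

\begin{proposition}[Strictness and optimality of the level]
\label{prop:sharp}
For every \(k\geq3\), there are pairs of non-regular Whitney-general graphs of each of the following kinds.
\begin{enumerate}
\item[(a)] The roots are \((2k-1)\)-WL equivalent, but the line graphs are separated by \(k\)-WL and by Lasserre level \(\lceil k/3\rceil\).
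\item[(b)] The line graphs are \(k\)-WL equivalent, but the roots are separated by \((k+1)\)-WL and by Lasserre level \(\lceil(k+1)/3\rceil\).
\end{enumerate}
\end{proposition}

\begin{proof}
The witnesses are Cai--F\"urer--Immerman graphs; see Appendix~\ref{app:witness}.
\end{proof}

The WL separation in (a), without the restriction on the roots, is due to Kunisky and Sawczuk \cite{ks}. Part (a) shows that no backward implication in Corollaries~\ref{cor:levels} and~\ref{cor:irregular} can be reversed. Part (b) shows that no conclusion can be raised by one level. For Corollary~\ref{cor:levels}, take \(k=3\ell\).

\section{Depth of Line-Graph Networks}

The ILG-\(3\)-GNN of \cite{yang} stores a state for each ordered pair of root edges. On any class with a bounded number of edges, an instance with \(T\) layers can encode the round-\(T\) histogram of the line graph injectively \cite[Proposition~5]{yang}. Implication \eqref{eq:yang} concerns stable colors, so the depth it guarantees grows with the size of the graphs. Theorem~\ref{thm:exact} removes this dependence.

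\begin{corollary}[Linear depth suffices]
Suppose that the output of a model is a function of the round-\(t\) histogram of the root, as for a PPGN with \(t\) blocks. On every finite set of Whitney-general graphs, some ILG-\(3\)-GNN with \(c(t+1)\) layers separates all pairs that the model separates.
\end{corollary}

\begin{proof}
Apply the cited proposition with \(T=c(t+1)\), and then Theorem~\ref{thm:exact}.
\end{proof}

\section{Discussion and Conclusion}

On Whitney-general graphs, pairs of edges carry the same \(3\)-WL information as all pairs of vertices and edges together. Adding vertex--vertex or vertex--edge states to pair refinement on the line graph separates no further graphs and saves at most a constant factor in rounds. Backward transfer is also not special to three variables, since it holds throughout two hierarchies that begin with \(3\)-WL.

For regular roots and \(k\geq4\), Theorem~\ref{thm:higher} covers the folklore rules that replace at most \(k-3\) of the \(k-1\) coordinates jointly. It does not cover full \(k\)-WL on such roots, and we make no claim about that case. Odd branchwidth and the Lasserre hierarchy without non-negativity constraints also lie outside the theorem. We have not optimized the constant \(c\).

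\appendix

\section{Proof of the \(3\)-WL Exact-Transfer Theorem}
\label{app:exact}

In the appendices, a matrix or tensor is a pair of arrays, one for \(G\) and one for \(H\). Every operation is applied to both members with the same scalars, and \(V,E\) refer to either root. All constants hidden in \(O(1)\) are absolute.

\paragraph{Proof outline.}
We define spaces \(\cW_t\) of matrices on \(V\sqcup E\) whose entries can be read from \(t\) rounds on the line graph. We show that a matrix product raises \(t\) by only a constant, and then follow the refinement of the incidence graph round by round.

\subsection{Small roots, selectors, and matrix spaces}

\begin{lemma}[Small roots]
\label{lem:small}
If \(G,H\) are Whitney-general, \(L(G)\equiv^{(1)}L(H)\), and one root has at most four vertices, then \(G\cong H\).
\end{lemma}

\begin{proof}
The line graph of that root is an induced subgraph of \(L(K_4)\), so its complement has maximum degree at most one. Such a graph is determined by its degree multiset, which one round records. Hence \(L(G)\cong L(H)\), and Whitney's theorem applies.
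\end{proof}

From now on, both roots are connected and have at least five vertices.

Let \(\cA_t\) consist of the \(E\times E\) matrices that are functions of the round-\(t\) line color and vanish on pairs at line-graph distance greater than \(2^t\). An \emph{entrywise map} applies a function \(\Phi\) with \(\Phi(0,\ldots,0)=0\) to the corresponding entries of any number of matrices; linear combinations are a special case. The space \(\cA_t\) is closed under transposition and entrywise maps, and \(\cA_t\cA_t\subseteq\cA_{t+1}\).

Regard each \(y\in V\sqcup E\) as a set of one or two vertices. For \(x,y\in V\sqcup E\), let \(\rho(x,y)\) be the root distance between these sets. We define two partial \emph{selectors}, each of which picks an end of an edge \(e\).
\begin{itemize}
\item If the ends of \(e\) have different distances from \(y\), then \(\far(e,y)\) is the farther one.
\item If \(e\neq y\) meets \(y\), then \(\near(e,y)\) is the common vertex. If \(e=y\) is a pendant edge, then \(\near(e,y)\) is its end of degree one.
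\end{itemize}
For fixed \(y\), the image of \(\far\) is \(V\setminus y\) and the image of \(\near\) is \(y\). Let \(\sF_y\) and \(\sN_y\) be the \(V\times E\) matrices whose column \(e\) is the unit vector of the selected vertex, or zero if the selector is undefined. Then
\begin{equation}
 I_V=\sF_y\Omega^{\sF}_y\sF_y^\top+\sN_y\Omega^{\sN}_y\sN_y^\top .
 \tag{A.1}\label{eq:resolution}
\end{equation}
Here each \(\Omega\) is diagonal. Its entry at \(e\) is the reciprocal of the number of edges that select the same vertex as \(e\), or zero if \(e\) selects nothing.

For \(Y\in\{E,V\}\), an \emph{operator} is a family \((K_y)_{y\in Y}\) of matrices. It acts on a matrix with column set \(Y\) by applying \(K_y\) to column \(y\). Operators are multiplied and transposed separately for each \(y\). Thus \((\sF^\top Z)(e,y)=Z(\far(e,y),y)\) wherever the selector is defined. Define
\[
 \cW^{EE}_t=\cA_t,\qquad
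 \cW^{VY}_t=\{Z:\sF^\top Z,\ \sN^\top Z\in\cW^{EY}_t\},\qquad
 \cW^{EV}_t=(\cW^{VE}_t)^\top,
\]
in the order \(EE,VE,EV,VV\). Let \(\cW_t\) consist of the matrices on \(V\sqcup E\) whose four blocks lie in these spaces. We call \(t\) the \emph{level}. All these spaces increase with \(t\) and are closed under entrywise maps. Their members vanish where \(\rho>2^t+1\), and those of \(\cW_t^{EY}\) vanish where \(\rho>2^t\).

An operator is \emph{elementary of level \(t\)} if it is a sum of any number of terms
\[
 K_y(g,h)=P(g,y)\,M(g,h)\,P'(h,y),
\]
where \(M\in\cA_t\) and each of \(P,P'\) is in \(\cW^{EY}_t\) or is constantly one. A \emph{circuit of level \(t\)} is a sum of products of such operators. In every circuit below, the number of factors in each product is \(O(1)\). The transpose of a circuit is a circuit. A circuit of level \(t\) maps \(\cW^{EY}_t\) into \(\cW^{EY}_{t+O(1)}\), provided that
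\begin{equation}
 \cA_s\,\cW^{EY}_s\subseteq\cW^{EY}_{s+O(1)}\quad\text{for all }s.
 \tag{A.2}\label{eq:module}
\end{equation}
This condition holds for \(Y=E\). We prove it for \(Y=V\) in \S\ref{app:algebra}, before using it there.

\subsection{Separating the wings of an edge}
\label{app:wings}

The two \emph{wings} of \(f=uv\) are the sets of other edges at \(u\) and at \(v\). Their union is the line neighborhood \(N(f)\). Let \(\mathsf C_f(g,h)\) be one if \(g,h\) lie in the same wing of \(f\), and zero otherwise. Let \(\kappa(g,f)\) be the degree of the common vertex if \(g\in N(f)\), and zero otherwise.

\begin{lemma}[Wing sums]
\label{lem:wings}
The operator \(\mathsf C\) is a circuit of level \(O(1)\). The matrix \(\kappa\) and the diagonal indicator of pendant edges lie in \(\cA_{O(1)}\).
\end{lemma}

\begin{proof}
Put \(\lambda=A^2\). For distinct edges \(f=uv\) and \(g=ux\),
\begin{equation}
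 \lambda(f,f)=d(u)+d(v)-2,\qquad \lambda(f,g)=d(u)-2+[vx\in E].
 \tag{A.3}\label{eq:lambda}
\end{equation}
Call three pairwise adjacent edges \(f,g,h\) \emph{balanced at \(f\)} if \(\lambda(f,f)=\lambda(f,g)+\lambda(f,h)\). By \eqref{eq:lambda}, a root triangle is balanced at each of its edges. For a claw \(f=uv\), \(g=ux\), \(h=uz\), let \(o(w)\) be the number of neighbors of \(w\) outside \(\{u,v,x,z\}\). Then
\[
 \lambda(f,f)-\lambda(f,g)-\lambda(f,h)=o(v)-o(u).
\]

\emph{A weighted graph whose components are the wings.}
For adjacent \(g,h\in N(f)\), set \(U_f(g,h)=1\) if the triple is unbalanced at \(f\), or if \(|N(f)|\leq4\) and it is unbalanced at \(g\) or \(h\). All other entries of \(U_f\) are zero. Let \(Q_f\) be the indicator of disjoint pairs in \(N(f)\), and put \(W_f=U_f+Q_f^2\). This matrix is symmetric and non-negative. It vanishes between different wings, because adjacent edges in different wings form a triangle with \(f\), and every step of \(Q_f\) changes the wing.

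Let \(g=ux\) and \(h=uz\) be distinct edges in one wing. We claim that \(W_f(g,h)>0\). Since \(Q_f^2(g,h)=o(v)\), we may assume \(o(v)=0\), and hence \(d(v)\leq3\). If \(|N(f)|\geq5\), then \(d(u)\geq4\), so \(o(u)>0\) and the triple is unbalanced at \(f\). If \(|N(f)|\leq4\) and \(U_f(g,h)=0\), then \(o\) vanishes on all four vertices of the claw. This is impossible in a connected graph with at least five vertices, which proves the claim.

Consequently, the kernel of the Laplacian \(\Lambda_f=\diag(W_f\one)-W_f\) on \(N(f)\) is spanned by the indicators of the wings. The entry \(W_f(g,h)\) need not be determined by pair colors, but \(U_f(g,h)\) and \(Q_f(g,h)\) are functions of the round-one colors of \((g,f)\), \((g,h)\), and \((h,f)\). Thus \(U\) and \(Q\) are elementary, and \(\Lambda\) is a circuit of level \(O(1)\).

\emph{The local parameters.}
Let \(a\leq b\) be the wing sizes, and let \(\tau\) be the number of triangles on \(f\). We show that \(O(1)\) rounds determine these numbers. If \(|N(f)|=1\), then \(\tau=0\). If \(N(f)=\{g,h\}\), then \(\tau>0\) exactly when \(g,h\) are adjacent and \(U_f(g,h)=0\). If \(|N(f)|\geq3\), then \(\tau>0\) exactly when some disjoint \(g,h\in N(f)\) satisfy
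\[
 \lambda(f,g)+\lambda(f,h)>\lambda(f,f)-2 .
\]
Indeed, the inequality says that \(g\) or \(h\) lies in a triangle with \(f\). Given such a triangle, any further edge of \(N(f)\) is disjoint from the triangle edge in the opposite wing. Once \([\tau=0]\) is known, the parameters follow from
\[
 b=[\tau=0]+\max_{g\in N(f)}\lambda(f,g),\qquad a=|N(f)|-b,\qquad
 \sum_{g\in N(f)}\lambda(f,g)=a(a-1)+b(b-1)+2\tau .
\]
In particular, they identify the pendant edges, which are those with \(a=0\).

\emph{Projection onto the kernel.}
If \(|N(f)|\leq4\), there are only \(O(1)\) possibilities for \(\Lambda_f\). Otherwise \(\Lambda_f\) depends only on the graph induced on \(N(f)\), which consists of cliques of sizes \(a,b\) joined by a matching of size \(\tau\). It commutes with the natural action of \(S_\tau\times S_{a-\tau}\times S_{b-\tau}\). This action has at most four orbits on \(N(f)\) and at most \(32\) on ordered pairs, so \(\Lambda_f\) has at most \(32\) distinct eigenvalues.

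In both cases there is a polynomial \(p\) of degree \(O(1)\), depending only on \((a,b,\tau)\), that equals one at zero and vanishes at the other eigenvalues of \(\Lambda_f\). Then \(p(\Lambda_f)\) averages over each wing, and it is a circuit of level \(O(1)\). The average of \(\lambda(f,\cdot)\) over a wing of size \(s\) is \(s-1+\tau/s\), where \(0\leq\tau\leq s\). Hence \(s\) is the ceiling of this average plus \([\tau=0]\). This gives \(\kappa=s+1\), and multiplying the average by \(s\) gives \(\mathsf C\).
\end{proof}

Since \(\sF^\top\) annihilates the matrix \(B\), and \(\sN^\top\) maps it to \(A\) plus the pendant indicator, we obtain \(B\in\cW^{VE}_{O(1)}\). Hence, for both choices of \(Y\), the matrix \(R(e,y)=[\rho(e,y)=0]\) lies in \(\cW^{EY}_{O(1)}\). It equals \(A+I\) for \(Y=E\) and \(B^\top\) for \(Y=V\).

\subsection{Alternating sums along geodesics}
\label{app:geo}

\begin{lemma}[Selector identities]
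\label{lem:selector}
Assume \eqref{eq:module} for \(Y\).
\begin{enumerate}
\item[(i)] The operators \(B^\top B\), \(\sN_y^\top B\), and \(\sN_y^\top\sN_y\) are circuits of level \(O(1)\).
\item[(ii)] For every \(t\), there is a circuit \(\Pi\) of level \(t+O(1)\) such that
\begin{equation}
 \sF_y=(B-\sN_y)\Pi_y
 \tag{A.4}\label{eq:geo}
\end{equation}
on all columns \(e\) with \(\rho(e,y)\leq2^t\). The other columns of \(\Pi_y\) are zero.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The first operator is \(A+2I\). If \(y\) is a vertex, the other two both have entries \(R(g,y)(A+I)(g,h)R(h,y)\). If \(y=f\) is an edge, then
\[
 \sN_f^\top\sN_f=\mathsf C_f+[f\text{ is pendant}]\,\delta_f\delta_f^\top,\qquad
 \sN_f^\top B=\sN_f^\top\sN_f+A\delta_f\delta_f^\top,
\]
and Lemma~\ref{lem:wings} applies.

(ii) We consider only edges with \(\rho(e,y)\leq2^t\). Call a walk in the line graph \emph{descending} if \(\rho(\cdot,y)\) drops by one at each step. For \(i\leq2^t\), repeated squaring gives \(A^i\in\cA_t\), so \(A^iR\in\cW^{EY}_{t+O(1)}\). The distance \(\rho(e,y)\) is the least \(i\) with \((A^iR)(e,y)>0\). The value \(\gamma(e,y)\) of this first nonzero entry counts the descending walks from \(e\) to distance zero. Thus \(\gamma\) and the indicators \([\rho=i]\) lie in \(\cW^{EY}_{t+O(1)}\).

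Next we show that the indicator of the domain of \(\far\) lies in this space. At distance zero, \(\far(e,y)\) is defined exactly when \(e\neq y\). Let \(\rho(e,y)=i\geq1\), and call a line neighbor at distance \(i-1\) a \emph{predecessor} of \(e\). For an end \(x\) of \(e\) at distance \(i\), let \(n(x)\geq1\) be the number of predecessors containing \(x\). The total number of predecessors is \(\sum_xn(x)\).

If a predecessor \(g\) contains \(x\), then its line neighbors at distance \(i\) are exactly the \(d(x)-n(x)\) edges at \(x\) that are not predecessors. Denoting their number by \(q(g)\), we obtain
\[
 \sum_{g\text{ predecessor of }e}\bigl(\kappa(e,g)-q(g)\bigr)=\sum_xn(x)^2 .
\]
The selector is defined exactly when only one end has distance \(i\), that is, when \(\sum_xn(x)^2=(\sum_xn(x))^2\). Both sides are computed from the distance indicators by \(O(1)\) entrywise maps and multiplications by \(A\) or \(\kappa\), as required.

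Now suppose that \(x_0=\far(e,y)\) is defined, and let \(e=g_0,\ldots,g_m\) be a descending walk to distance zero. The common vertex of \(g_j\) and \(g_{j+1}\) must be the nearer end of \(g_j\) and the farther end of \(g_{j+1}\). Hence \(g_j=x_jx_{j+1}\) for a geodesic \(x_0,\ldots,x_{m+1}\) ending in \(y\). We have \(\sN_y\delta_{g_j}=0\) for \(j<m\) and \(\sN_y\delta_{g_m}=\delta_{x_{m+1}}\). The following sum therefore telescopes:
\[
 \sum_{j=0}^m(-1)^j(B-\sN_y)\delta_{g_j}=\delta_{x_0}.
\]
Averaging over all \(\gamma(e,y)\) walks gives \eqref{eq:geo} with
\[
 \Pi_y(g,e)=(-1)^j\,\frac{\gamma(g,y)\,A^j(g,e)}{\gamma(e,y)},\qquad j=\rho(e,y)-\rho(g,y).
\]
The entry is taken to be zero if \(j<0\) or \(\far(e,y)\) is undefined. Splitting according to the two distances shows that \(\Pi\) is elementary of level \(t+O(1)\).
\end{proof}

\begin{lemma}[Three descriptions]
\label{lem:three}
Assume \eqref{eq:module} for \(Y\), and let \(Z\) be a \(V\times Y\) matrix that vanishes where \(\rho>2^t+1\). Each of the following implies the others, with \(t\) replaced by \(t+O(1)\).
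\begin{enumerate}
\item[(a)] \(\sF^\top Z,\ \sN^\top Z\in\cW^{EY}_t\), that is, \(Z\in\cW^{VY}_t\).
\item[(b)] \(Z=BP+\sN P'\) with \(P,P'\in\cW^{EY}_t\).
\item[(c)] \(B^\top Z,\ \sN^\top Z\in\cW^{EY}_t\).
\end{enumerate}
In this case, \(Z\) has the same entry sum as some matrix in \(\cW^{EY}_{t+O(1)}\).
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:selector}, both \(\sN^\top\sN\) and the restriction of \(\sF^\top\sF\) to \(\rho\leq2^t\) are circuits. Applied to the matrix \([\rho\leq2^t]\), they count the edges that select the same vertex as a given edge. Hence the weights in \eqref{eq:resolution}, restricted to \(\rho\leq2^t\) and viewed as functions of \((e,y)\), lie in \(\cW^{EY}_{t+O(1)}\).

Assume (a), and put \(P_1=\Omega^{\sF}\sF^\top Z\) and \(P_2=\Omega^{\sN}\sN^\top Z\). By \eqref{eq:resolution} and \eqref{eq:geo},
\[
 Z=\sF P_1+\sN P_2=B\,\Pi P_1+\sN(P_2-\Pi P_1),
\]
which is (b). Moreover, \(Z\) has the same entry sum as \(P_1+P_2\). Lemma~\ref{lem:selector}(i) shows that (b) implies (c). Finally, (c) implies (a) because \(\sF^\top Z=\Pi^\top(B^\top Z-\sN^\top Z)\).
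\end{proof}

\subsection{The incidence algebra}
\label{app:algebra}

\begin{lemma}[Closure under products]
\label{lem:algebra}
The space \(\cW_{O(1)}\) contains \(I_V,I_E,B,B^\top\). If \(Z,Z'\in\cW_t\), then \(Z^\top\) and \(ZZ'\) lie in \(\cW_{t+O(1)}\), and \(Z\) has the same entry sum as some matrix in \(\cA_{t+O(1)}\).
\end{lemma}

\begin{proof}
We omit the levels. There are \(O(1)\) steps, each raising the level by \(O(1)\), and all matrices involved vanish beyond distance \(2^{t+O(1)}\).

\emph{The vertex--edge block.}
Call \(X\in\cW^{VE}\) a \emph{dart matrix} if it is supported on incident pairs, as \(B\) is. Put \(\widehat X=\sN^\top X\in\cA\), so that \(\widehat X(e,f)=X(u,f)\) when distinct edges \(e,f\) share \(u\). For dart matrices \(X,X'\) and \(M\in\cA\), separating equal from adjacent edges gives
\begin{align*}
 X^\top X'&=A\circ\widehat X^\top\circ\widehat{X'}+I\circ\bigl(B^\top(X\circ X')\bigr),\\
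 \sN^\top(XM)&=\widehat X\,(I\circ M)+\sN^\top\sN\bigl(A\circ\widehat X^\top\circ M\bigr).
\end{align*}
Both right-hand sides lie in \(\cA\), by Lemmas~\ref{lem:selector} and~\ref{lem:three}. So does \(B^\top XM\), and description (c) yields \(XM\in\cW^{VE}\). By description (b), every member of \(\cW^{VE}\) has the form \(BP+X\), with \(P\in\cA\) and \(X\) a dart matrix. Therefore
\[
 \cW^{EV}\cW^{VE}\subseteq\cA,\qquad \cW^{VE}\cA\subseteq\cW^{VE}.
\]
The transpose of the second inclusion is \eqref{eq:module} for \(Y=V\). Lemmas~\ref{lem:selector} and~\ref{lem:three} now apply to that case too.

\emph{The vertex--vertex block.}
For a \(V\times V\) matrix \(Z\), we have \(\sN^\top Z=B^\top(I\circ Z)\), and \(\sF^\top\) annihilates diagonal matrices. Thus a diagonal matrix \(D\) lies in \(\cW^{VV}\) exactly when \(DB\in\cW^{VE}\). In particular, \(I_V\in\cW^{VV}\). For such \(D\), the identity \(D(BP+X)=(DB)P+(DB)\circ X\) gives \(D\cW^{VE}\subseteq\cW^{VE}\).

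Let \(Z=Z_1Z_2^\top\) with \(Z_1,Z_2\in\cW_t^{VE}\). Then \(B^\top Z=(B^\top Z_1)Z_2^\top\in\cW^{EV}\). If \(J'\in\cA_{t+1}\) is the indicator of line distance at most \(2^{t+1}\), then
\[
 (\sN^\top Z)^\top=B\circ\bigl((Z_1\circ Z_2)J'\bigr)\in\cW^{VE}.
\]
Description (c) gives \(\cW^{VE}\cW^{EV}\subseteq\cW^{VV}\).

By description (b), every member of \(\cW^{VV}\) has the form \(BP+D\), with \(P\in\cW^{EV}\) and \(D\in\cW^{VV}\) diagonal. Substituting this form reduces its transpose, and every product involving it, to the cases already treated. The statement on entry sums follows by applying the last assertion of Lemma~\ref{lem:three} at most twice to each block.
\end{proof}

\subsection{Completion of the proof}
\label{app:completion}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
One round on the incidence graph determines adjacency in the root and in the line graph. By induction, \(S(G)\equiv^{(t+1)}S(H)\) implies both \(G\equiv^{(t)}H\) and \(L(G)\equiv^{(t)}L(H)\). After doubling \(c\), it therefore suffices to derive \(S(G)\equiv^{(t)}S(H)\) from \(L(G)\equiv^{(c(t+1))}L(H)\). Lemma~\ref{lem:small} covers the small roots.

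By Lemma~\ref{lem:algebra}, every matrix of level at most \(c(t+1)-O(1)\) has the same entry sum on both roots. To account for distant pairs, let
\[
 \mathcal X_j=\cW_j+\operatorname{span}\{DJD':D,D'\in\cW_j\text{ diagonal}\},
\]
where \(J\) is indexed by \(V\sqcup E\). An entrywise product of any number of spanning elements has the form \(Z\), \(DJD'\), or \(Z\circ DJD'=DZD'\), with \(Z,D,D'\in\cW_j\). It thus lies in \(\mathcal X_{j+O(1)}\). The same holds for a matrix product of two spanning elements, by Lemma~\ref{lem:algebra} and the identities
\[
 ZJ=\diag(Z\one)J,\qquad \diag(Z\one)=I\circ\bigl(Z\,[Z\neq0]^\top\bigr),\qquad JDJ=\tr(D)J .
\]
The last identity requires the scalar \(\tr(D)\) to agree on the two roots, which it does for \(j\leq c(t+1)-O(1)\).

Every function of the initial color on the incidence graphs lies in \(\mathcal X_{O(1)}\). Hence, for an absolute constant \(c'\) and every sufficiently large \(c\), induction on \(s\leq t\) places every function of the round-\(s\) color in \(\mathcal X_{c'(s+1)}\). The entry sum of \(DJD'\) is \(\tr(D)\tr(D')\), so all these functions have the same entry sum on both roots. Applying this to the indicators of the round-\(t\) colors proves \(S(G)\equiv^{(t)}S(H)\).
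\end{proof}

From now on, put \(\cA=\bigcup_t\cA_t\) and \(\cW=\bigcup_t\cW_t\). Since the roots are connected, the restrictions on distance disappear for large \(t\). Thus \(\cA\) consists of all functions of the stable line color. The space \(\cW\) contains \(J\) and is closed under transposition, products, and arbitrary entrywise functions.

\section{Proof of Higher-Order Transfer}
\label{app:higher}

Let \(\Sigma\) have arity \(r\geq3\) and admit moves, and let \(\mathcal T\) be the space of \(\Sigma\)-tensors of the two line graphs. Matrix products are moves, so \(\mathcal T\) contains every matrix of \(\cA\), placed on any two coordinates. In particular, \(L(G)\equiv_\Sigma L(H)\) implies \(L(G)\wl{3}L(H)\), and Lemma~\ref{lem:small} again covers the small roots.

\subsection{Changing the companion}

We split tensors on \((V\sqcup E)^r\) into blocks in which each coordinate ranges over \(V\) or over \(E\). For a vertex coordinate \(i\) and any coordinate \(j\neq i\), the two \emph{readouts at \((i,j)\)} are obtained by applying \(\sF_y^\top\) and \(\sN_y^\top\) to coordinate \(i\), where \(y\) is the value in coordinate \(j\). They turn \(i\) into an edge coordinate.

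A tensor without vertex coordinates is \emph{readable} if it lies in \(\mathcal T\). Recursively, any other tensor is readable if all its readouts are. Since readouts are substitutions, readable tensors are closed under linear combinations, entrywise products, and permutations of coordinates.

\begin{lemma}[One companion suffices]
\label{lem:companion}
\leavevmode
\begin{enumerate}
\item[(i)] If both readouts of \(T\) at one pair \((i,j)\) are readable, then \(T\) is readable.
\item[(ii)] Every block of a matrix in \(\cW\), placed on two coordinates, is readable.
\item[(iii)] A move by a matrix of \(\cA\) in an edge coordinate preserves readability.
\end{enumerate}
\end{lemma}

\begin{proof}
We prove the statements together, by induction on the number \(m\) of vertex coordinates. For \(m=0\), the first is vacuous and the others hold because \(\Sigma\) admits moves. Let \(m\geq1\).

(i) Let \(\mathcal M\) be the space of readable tensors with the coordinate ranges of \(T\), except that \(i\) ranges over \(E\). By (ii) and (iii) for \(m-1\), this space is preserved by every circuit acting on coordinate \(i\), with \(y\) taken from any other coordinate. The proof of Lemma~\ref{lem:three} only applies circuits. It therefore shows that the following are equivalent, for each choice of that other coordinate:
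\[
 \sF_y^\top T,\ \sN_y^\top T\in\mathcal M;\qquad
 T\in B\mathcal M+\sN_y\mathcal M;\qquad
 B^\top T,\ \sN_y^\top T\in\mathcal M .
\]
Let \(y\) be the value in coordinate \(j\), and let \(y'\) be the value in a coordinate \(j'\notin\{i,j\}\). By hypothesis, \(T=BP+\sN_yP'\) with \(P,P'\in\mathcal M\), and \(B^\top T\in\mathcal M\). Also \(\sN_{y'}^\top BP\in\mathcal M\), by Lemma~\ref{lem:selector}(i). To obtain the third condition for \(y'\), it remains to show that \(\sN_{y'}^\top\sN_y\) preserves \(\mathcal M\).

Put \(\nu_{y,y'}(e)=[\near(e,y)\in y']\). Distinct elements of \(V\sqcup E\) share at most one vertex, so
\[
 \sN_{y'}^\top\sN_y=[y=y']\,\sN_y^\top\sN_y+[y\neq y']\,\nu_{y',y}\,\nu_{y,y'}^\top .
\]
The first term preserves \(\mathcal M\). The second consists of entrywise multiplications and a move by \(J\), so it suffices to show that the tensor \(\nu_{y,y'}(e)\), and symmetrically \(\nu_{y',y}(e)\), lies in \(\mathcal M\). If \(y'\) ranges over edges, this tensor is the image of \([e=y']\) under the circuit \(\sN_y^\top B\). If \(y'\) ranges over vertices, it equals
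\[
 [y'\in e]\,[y'\in y]\,[e\neq y\text{ or }d(y')=1],
\]
an entrywise polynomial in matrices of \(\cW\). In both cases it lies in \(\mathcal M\). Hence the readouts at \((i,j')\) are readable for every \(j'\neq i\).

Now let \(i'\) be another vertex coordinate. Since \(r\geq3\), we can choose \(j'\notin\{i,i'\}\). Readouts at \((i,j')\) and \((i',j')\) commute. Thus each readout of \(T\) at \((i',j')\) has readable readouts at \((i,j')\), and is readable by (i) for \(m-1\). The preceding argument, applied to \(i'\), now covers all readouts of that coordinate.

(ii) Let the matrix occupy coordinates \(p,q\). If one of them, say \(p\), is a vertex coordinate, then the readouts at \((p,q)\) are again blocks of matrices in \(\cW\). Otherwise take a vertex coordinate \(i\). A readout at \((i,p)\) multiplies the matrix by the indicator of the domain of a selector. That indicator lies in \(\cW\), because it is a readout of \(J\). In either case, induction and (i) apply.

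(iii) Choose a vertex coordinate \(i\) and a coordinate \(j\) different from \(i\) and from the moved coordinate. The readouts at \((i,j)\) commute with the move, so induction and (i) apply.
\end{proof}

\subsection{Simulating the rules}

\begin{proof}[Proof of Theorem~\ref{thm:higher}]
The matrices \(B^\top B\) and \(BB^\top\) are obtained on the incidence graph by one move. Hence every \(\Sigma\)-tensor of the line graph or of the root, extended by zero, is a \(\Sigma\)-tensor of the incidence graph. Equivalence of the incidence graphs thus implies the other two equivalences. Assume now that \(L(G)\equiv_\Sigma L(H)\).

\emph{Paired rules.}
We show that a paired rule maps readable inputs to a readable output. Splitting the sum into blocks, we may assume that each variable ranges over \(V\) or over \(E\). We use induction on the number of vertex variables. If there are none, the output lies in \(\mathcal T\).

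Otherwise let \(x\) be a vertex variable with companion \(y\). For \(\sigma\in\{\far,\near\}\), substitute \(x=\sigma(e,y)\) in every input that contains \(x\). Each such input also contains \(y\), so the substitution is a readout, and the new inputs are readable. If \(x\) occurs in \(\mathbf x_0\), then the rule maps the new inputs to the corresponding readout of \(T_0\). This readout is readable by induction, and Lemma~\ref{lem:companion}(i) applies. If \(x\) is summed over, then \eqref{eq:resolution} gives, for any function \(\psi\),
\begin{equation}
 \sum_{x\in V}\psi(x)=\sum_\sigma\sum_e\omega_\sigma(e,y)\,\psi(\sigma(e,y)),
 \tag{B.1}\label{eq:sum}
\end{equation}
where \(e\) ranges over the domain of \(\sigma(\cdot,y)\) and the weights \(\omega_\sigma\) lie in \(\cW\). Absorb the weight into one input that contained \(x\), using Lemma~\ref{lem:companion}(ii). Then \(T_0\) is a sum of two outputs with fewer vertex variables, and induction applies.

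The initial tensors are readable by Lemma~\ref{lem:companion}(ii). Hence every block of every \(\Sigma\)-tensor of the incidence graphs is readable. By repeated use of \eqref{eq:sum}, its entry sum is that of a tensor in \(\mathcal T\), and so it agrees on the two roots. This proves \(S(G)\equiv_\Sigma S(H)\).

\emph{Non-regular roots.}
If \(G\) is not regular, neither is \(H\), by Theorem~\ref{thm:exact}. Put two vertices in the same class if all diagonal matrices in \(\cW^{VV}\) agree on them. The diagonal indicator \(D_C\) of each class \(C\) lies in \(\cW\), and so does \(\diag(A_GD_C\one)\). The number of neighbors that a vertex has in \(C\) therefore depends only on its own class. Each root meets at least two classes, because its degrees differ. By connectedness, some vertex of each class has a neighbor outside that class, and hence every vertex does.

Let \(\sigma_C(e)\) be the end of \(e\) in \(C\), if there is exactly one. These selectors do not depend on a companion, and their images partition \(V\). The \(V\times E\) matrix \(X_C\) of \(\sigma_C\) is obtained from \(D_CB\) by keeping the columns with sum one, so it lies in \(\cW\).

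Now call a tensor readable if every substitution of such selectors into all its vertex coordinates gives a member of \(\mathcal T\). The matrices of \(\cW\) are readable, because multiplication by \(X_C^\top\) on the left and \(X_{C'}\) on the right, as needed, takes their blocks into \(\cA\). The selector domains and the weights for the analogue of \eqref{eq:sum} are determined by \(X_C^\top X_C\one\), so they also lie in \(\mathcal T\). In any rule, we can now substitute selectors for all vertex variables at once and absorb the weights of the summed variables into the inputs. What remains is an application of the same rule within \(\mathcal T\). Thus every rule preserves readability, and the proof ends as before.
\end{proof}

\subsection{Branchwidth}
\label{app:bw}

A branch decomposition is a subcubic tree whose leaves are the edges of a graph. Each tree edge splits these edges into two parts, and its \emph{middle set} consists of the vertices that meet both parts. Branchwidth is the least possible maximum size of a middle set \cite{gm10}.

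\begin{proof}[Proof of Lemma~\ref{lem:bw}]
Both conditions force equal orders, so isolated pattern vertices and unused coordinates may be ignored.

Every \(\Sigma\)-tensor is a linear combination of homomorphism tensors of graphs with \(2\ell\) labels, built by gluing two labeled graphs at a time. A subexpression meets the rest of the pattern only in its labeled vertices. The expression tree thus yields a branch decomposition of width at most \(2\ell\). Parallel edges can be deleted, and patterns with loops contribute zero.

Conversely, root a branch decomposition of width at most \(2\ell\). For each tree edge we construct the homomorphism tensor of the subgraph below it, labeled at the middle set. At a leaf, take the adjacency tensor and sum out unlabeled ends by moves with \(J\).

At an inner node, a vertex in one of the three middle sets lies in at least two. We can therefore write the middle sets of the children as \(P\cup Q\cup U\) and \(Q\cup R\cup U\), and that of the parent as \(P\cup R\cup U\), with \(P,Q,R,U\) disjoint. Let \(a=\min(|P|,|Q|,|R|)\), and transfer all but \(a\) elements of each of \(P,Q,R\) to \(U\). Now \(2a+|U|\) is the size of the largest of the three middle sets, so \(U\) can be padded to size \(2\ell-2a\). Apply \(\beta_a\), or the entrywise product if \(a=0\), and sum out the variables transferred from \(Q\). At the root this gives the homomorphism count.
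\end{proof}

\section{Six-Vertex Counting and Separation Witnesses}

\subsection{Six-vertex counting}
\label{app:six}

We prove the first assertion of Corollary~\ref{cor:six}. By Lemmas~\ref{lem:small} and~\ref{lem:algebra}, we may assume that \(\cW\) is defined and that each of its matrices has the same entry sum, and hence the same trace, on both roots.

A \emph{pattern} is a graph \(F\) in which some edges are \emph{marked}. Each marked edge is oriented and carries a matrix of \(\cW^{VV}\); the other edges carry \(A_G\). The \emph{count} of \(F\) is the sum, over all maps \(V(F)\to V\), of the product of the corresponding entries. We call \(F\) \emph{known} if its count agrees on the two roots. We claim that every pattern with \(n\leq6\) vertices and at most \(6-n\) marked edges is known. This suffices, because induced subgraph counts are linear combinations of homomorphism counts from graphs with no more vertices.

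\paragraph{Twists.}
Let \(X_i,X_j\) be disjoint parts of a pattern, each a single vertex or an unmarked edge. For \(x,y\in V\sqcup E\) of the corresponding sizes, let \(Z_{ij}(x,y)\) be the product of the entries on the pattern edges between \(X_i\) and \(X_j\), summed over all bijections \(X_i\to x\) and \(X_j\to y\). We first show that \(Z_{ij}\in\cW\).

Encode all matrices used by the pattern, and their transposes, injectively in one matrix \(K\in\cW^{VV}\). Then \(Z_{ij}(x,y)\) depends only on the array \(K|_{x\times y}\), up to permutations of its rows and of its columns. The multiset \(\multiset{K(u,v):u\in e}\) is determined by \(B^\top K\) and \(B^\top(K\circ K)\), which settles the case of one edge and one vertex. For two edges, repeating this step shows that matrices in \(\cW\) determine the multiset of row multisets and the multiset of column multisets. Given the former, the only candidates are
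\[
 \begin{pmatrix}p&q\\ r&s\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}p&q\\ s&r\end{pmatrix}.
\]
They have the same column data only if \(p=q\) or \(r=s\), and then they agree up to a column permutation. Hence \(Z_{ij}\in\cW\).

Suppose that \(V(F)\) is partitioned into three such parts, in cyclic order. A \emph{twist} of \(F\) chooses some of the two-element parts and, for each of them, exchanges its two vertices on the edges leading to the next part. Expanding \(\tr(Z_{12}Z_{23}Z_{31})\) assigns two bijections to each part, and these either agree or differ by an exchange. This trace is therefore the sum of the counts of all twists. Consequently, \emph{\(F\) is known if every twist not isomorphic to \(F\) is known.}

\paragraph{Reduction to minimum degree three.}
We use induction on \(n\). For \(n\leq3\), the count is the entry sum or trace of a matrix in \(\cW\), with \(J\) placed on non-edges. If \(n\geq4\) and some vertex has degree at most two, add edges carrying \(J\) until its degree is two, and sum over that vertex. This removes one vertex and creates at most one marked edge, so induction applies. We may thus assume minimum degree at least three.

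\paragraph{Four and five vertices.}
For \(n=4\), the pattern is \(K_4\) with at most two marks. One of its three perfect matchings is unmarked, and the count is the entry sum of the corresponding \(Z_{12}\).

For \(n=5\), the non-edges form a matching and at most one edge is marked. Call these pairs \emph{defects}. If some vertex \(v\) lies on no defect, then the other four vertices have a perfect matching without defects. With \(v\) and these two edges as parts, every twist is isomorphic to \(F\). Otherwise, the defects are two non-edges \(pp'\), \(sq\) and a marked edge \(rs\). Use the parts \(\{p\},\{p',s\},\{r,q\}\). Up to isomorphism, the only other twist replaces the non-edge \(pp'\) by \(ps\). There \(s\) has degree two, so that twist is known.

\paragraph{Six vertices.}
There are no marks, and the complement \(\overline F\) is a disjoint union of paths and cycles. We first treat two families.

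Suppose that some edge \(pq\) of \(F\) meets every non-edge, so that the other four vertices form a clique. Call one of them \emph{private} to \(p\) if it is adjacent to \(q\) but not to \(p\), and define privacy to \(q\) symmetrically. Each of \(p,q\) has at most two private vertices. We can therefore choose two clique vertices such that neither is private, or one is private to each of \(p,q\). Take this pair, \(\{p,q\}\), and the remaining pair as parts. Every twist is isomorphic to \(F\), so \(F\) is known. Writing \(P_j\) for the path on \(j\) vertices and omitting isolated vertices, this covers the edgeless complement and
\[
 P_2,\quad P_3,\quad 2P_2,\quad P_4,\quad C_4,\quad P_3+P_2,\quad 2P_3,\quad P_5 .
\]

Next suppose that \(\overline F\) is \(C_3\), \(C_3+P_2\), or \(C_3+P_3\). Then \(F\) consists of three independent vertices that are completely joined to an edge and one further vertex. Its count is \(\sum_{e,v}Z_{12}(e,v)N(e,v)^3\), where the matrix \(N=[B^\top A_G=2]\,A_G\in\cW\) counts the common neighbors of \(v\) and both ends of \(e\). So \(F\) is known.

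Seven complements remain. Label each as in Table~\ref{tab:twists} and use the parts \(\{1,2\},\{3,4\},\{5,6\}\). Every twist is isomorphic to \(F\), has a vertex of degree at most two, or has a complement listed in the last column. Each listed complement belongs to one of the two families or to an earlier row. Hence all seven patterns are known, and the claim follows.\qed

\begin{table}[ht]
\centering
\caption{The remaining six-vertex patterns.}
\label{tab:twists}
\begin{tabular}{lll}
\toprule
\(\overline F\) & Edges of \(\overline F\) & Complements of the other twists\\
\midrule
\(3P_2\) & \(16,23,45\) & \(P_3+P_2,\ P_4,\ C_3\)\\
\(P_4+P_2\) & \(13,25,35,46\) & \(C_3+P_2,\ 2P_3,\ P_5\)\\
\(C_4+P_2\) & \(13,23,15,25,46\) & none\\
\(P_6\) & \(15,16,23,24,36\) & none\\
\(C_6\) & \(15,16,23,24,36,45\) & none\\
\(C_5\) & \(13,16,35,45,46\) & \(P_6\)\\
\(2C_3\) & \(13,35,15,24,46,26\) & \(C_6\)\\
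\bottomrule
\end{tabular}
\end{table}

\subsection{Separation witnesses}
\label{app:witness}

For a connected graph \(F\), the Cai--F\"urer--Immerman graph \(F_0\) has a vertex \((v,\alpha)\) for each \(v\in V(F)\) and each assignment \(\alpha\) of bits with even sum to the edges at \(v\). It joins \((v,\alpha)\) and \((w,\alpha')\) if \(vw\in E(F)\) and the assignments agree on \(vw\). The graph \(F_1\) uses odd sums at one vertex. We need two facts. If \(F\) has treewidth at least \(k\), then \(F_0\wl{k}F_1\), even when \((v,\alpha)\) is colored by \(v\) \cite{cfi,dr,neuen}. Moreover, the uncolored graphs satisfy \(\hom(F,F_0)\neq\hom(F,F_1)\) \cite{roberson}.

For \(F=K_7\), the two graphs are connected and \(6\)-WL equivalent, and they have different numbers of seven-cliques. Their line graphs are \(3\)-WL equivalent by forward transfer \cite[Theorem~1.3]{ks}. This completes the proof of Corollary~\ref{cor:six}.

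\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Let \(M\) be a symmetric function of the stable pair color, and let \(j\geq3\). The \emph{\(j\)-clique sum}
\[
 \sum_{x_1,\ldots,x_j}\ \prod_{a<b}M(x_a,x_b)
\]
is determined by \(j\)-WL. It is also determined by Lasserre level \(\lceil j/3\rceil\): split the variables into three groups and apply \(\beta_{\lceil j/3\rceil}\) once.

(a) Take \(F=K_{2k}\), and add a universal vertex to each of \(F_0,F_1\). The resulting graphs are connected, non-regular, and \((2k-1)\)-WL equivalent. The graphs \(F_0,F_1\) have equally many \((2k-1)\)-cliques, so the numbers of \(2k\)-cliques still differ. Let \(M(e,f)\) indicate that \(e,f\) are disjoint and \(A^2(e,f)=4\), that is, that they span a four-clique. The \(k\)-clique sum of \(M\) is a fixed positive multiple of the number of \(2k\)-cliques in the root, so it separates the line graphs.

(b) Let \(F\) be \(K_{k+1}\) with every edge subdivided once. Then \(F_0,F_1\) are connected, and each has the two distinct degrees \(k\) and \(2^{k-1}\). The number of homomorphisms from \(F\) is the \((k+1)\)-clique sum of the squared adjacency matrix, which gives the stated separation of the roots.

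Each edge of \(F_i\) is specified by its end \(x\) over a branch vertex of \(F\), together with the color \(s\) of its other end. Distinct edges \((x,s)\) and \((x',s')\) are adjacent exactly when \(x=x'\), or when \(s=s'\) and \(x,x'\) have a common neighbor of color \(s\). This condition uses three variables. Splitting each quantifier according to \(s\) therefore translates \(k\)-variable counting sentences about the line graph into such sentences about the colored root. Since \(F\) has treewidth \(k\), we conclude that \(L(F_0)\wl{k}L(F_1)\).
\end{proof}

\end{document}
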